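# A Short Proof of the Hou–Prékopa Theorem on Dual Feasible Bases for Given Marginals and Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation of a function of three finitely supported random variables is to be bounded when their marginals and covariances are known. Hou and Prékopa found an explicit dual feasible basis of the resulting linear program, under sign conditions on the mixed divided differences of total order three. A short proof of their theorem is given: the reduced cost is concave in each variable, so it need only be checked at eight corners, and seven of these are basic. The same argument yields a dual feasible basis whenever each of the six families of differences of order two in one variable and one in another has constant sign, with no condition on the differences of order $(1,1,1)$.

**Keywords:** Given marginals, covariance constraints, dual feasible basis, divided differences, separately concave functions.

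## 1 Introduction

This paper concerns bounds on the expectation of a function $g$ of a discrete random vector whose joint distribution is only partly known. Let $Z=Z_1\times\cdots\times Z_d$, where each $Z_k$ is a finite set of at least two real numbers. The best bounds that follow from the marginals and covariances are the optimum values of

$$
\begin{array}{ll}
\min(\max) & \sum_{\mathbf x\in Z} g(\mathbf x)\pi(\mathbf x)\\[2pt]
\text{subject to} & \sum_{\mathbf x:\,x_k=t}\pi(\mathbf x)=a_k(t),\quad t\in Z_k,\quad k=1,\dots,d\\[2pt]
& \sum_{\mathbf x\in Z}x_kx_l\,\pi(\mathbf x)=m_{kl},\quad 1\le k<l\le d\\[2pt]
& \pi(\mathbf x)\ge0,\quad \mathbf x\in Z.
\end{array}
\tag{1}
$$

Hou and Prékopa (2005), cited below as HP, constructed dual feasible bases of (1) for $d=2$ and $d=3$. Their paper culminates in the three-dimensional result, Theorem 5.1, which we take as its main theorem. Their proof, the only earlier one known to us, expands an arbitrary column in the basis through a series of vector identities. It then estimates the resulting expression by three applications of their two-dimensional inequality and one further comparison.

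Our purpose is to give a simpler proof of the full theorem. It expands no column and does not use the two-dimensional result. The key observation is that the basis contains one edge of $Z$ in each coordinate direction, and that this is the edge on which the second differences of $g$ in that direction are largest. The reduced cost vanishes on these edges, and is therefore concave in each variable.

The two general tools involved are well known. Reading reduced costs as interpolation errors is the method of Prékopa (1998) and Mádi-Nagy and Prékopa (2004) for discrete moment problems; see also Mádi-Nagy and Prékopa (2011) for problems with given marginals. The reduction of a separately concave function to its corner values is standard in global optimization (see Meyer and Floudas 2005), where Hasan (2018) subtracts univariate quadratics to obtain such a function. The few facts needed are proved below.

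The rest of Section 1 contains the preliminaries. Section 2 recalls the problem without covariances, and Section 3 treats the case $d=2$. The main theorem is proved in Section 4, and its proof uses only Section 1. Section 5 gives an example.

### 1.1 Bases and Interpolation

Identify each column of (1) with its point of $Z$, so that rows are functions on $Z$. The row space $V$ consists of the functions

$$
p(\mathbf x)=\sum_k u_k(x_k)+\sum_{k<l}\alpha_{kl}x_kx_l .
\tag{2}
$$

The columns in a set $B\subseteq Z$ are independent if and only if the restriction map $V\to\mathbb R^B$ is onto. They span the column space if and only if this map is one-to-one. Thus *$B$ is a basis if and only if every function on $B$ has exactly one extension in $V$*.

Given a basis $B$, let $p\in V$ agree with $g$ on $B$. The *reduced cost* is $h=g-p$. By definition, $B$ is *dual feasible* in the minimization problem if $h\ge0$ on $Z$. The maximization problem is covered by replacing $g$ with $-g$.

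### 1.2 Divided Differences and Concavity

Divided differences at distinct nodes are defined by $[t_0;f]=f(t_0)$ and

$$
[t_0,\dots,t_m;f]=\frac{[t_1,\dots,t_m;f]-[t_0,\dots,t_{m-1};f]}{t_m-t_0}.
$$

A difference of order $(m_1,\dots,m_d)$ applies this operation with order $m_k$ in the $k$th variable. It is *mixed* if at least two of the $m_k$ are positive. A mixed difference of total order three annihilates every term of (2). Hence *$g$ and $h$ have the same mixed differences of total order three*.

Increasing affine changes of the individual variables preserve $V$ and the signs of all divided differences. We therefore assume that $\min Z_k=0$ and $\max Z_k=1$, and call the points of $\{0,1\}^d$ *corners*. For $d\le3$ the variables are written $x,y,z$. An asterisk marks the free coordinate of an *edge*; for instance, $(1,\ast,0)=\{1\}\times Z_2\times\{0\}$.

Write $D_x^2f$ for the second divided difference in $x$ at any three fixed nodes. It is a function of the remaining variables. Its first differences in $y$ are differences of $f$ of order $(2,1,0)$, so a sign condition on the latter says that $D_x^2f$ is monotone in $y$. The same applies to the other pairs of variables.

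Call $f$ *separately concave* if its second divided differences in each single variable are nonpositive. *Such a function attains its minimum at a corner.* Indeed, in one variable and for $0<t<1$,

$$
f(t)=(1-t)f(0)+tf(1)-t(1-t)[0,t,1;f]\ \ge\ \min\{f(0),f(1)\},
$$

so the coordinates can be moved to $0$ or $1$, one at a time, without increasing $f$.

## 2 Monge Costs without Covariance Constraints

In this section only, the covariance constraints are dropped, so the row space consists of the sums $\sum_k u_k(x_k)$. The function $g$ is *Monge* if

$$
g(\mathbf x\wedge\mathbf x')+g(\mathbf x\vee\mathbf x')\le g(\mathbf x)+g(\mathbf x')\qquad(\mathbf x,\mathbf x'\in Z),
\tag{3}
$$

where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. It is *strictly Monge* if (3) is strict for incomparable points. The ordered sequences of HP are the maximal chains of $Z$.

For completeness we prove Theorems 2.8 and 2.9 of HP, the first of which is deduced there from Bein et al. (1995). No novelty is claimed here. The sufficiency argument is the classical one behind the greedy algorithm for submodular functions (Edmonds 1970; see Queyranne, Spieksma and Tardella 1998), and the last two steps follow HP.

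**Theorem 2.1.** *In the minimization problem without covariance constraints, every maximal chain is a basis. All maximal chains are dual feasible if and only if $g$ is Monge. If $g$ is strictly Monge, there are no other dual feasible bases.*

**Proof.** Let $\mathbf w_0<\cdots<\mathbf w_N$ be a maximal chain. A sum $\sum_k u_k(x_k)$ is freely and uniquely specified by its value at $\mathbf w_0$ and the consecutive increments of the $u_k$. Each increment occurs at exactly one step of the chain, so the chain is a basis. Such sums satisfy (3) with equality, so we may replace $g$ by $h$ in (3).

Let $g$ be Monge. The point $(\mathbf x\vee\mathbf w_i)\wedge\mathbf w_{i+1}$ is either $\mathbf w_i$ or $\mathbf w_{i+1}$, and $h$ vanishes at both. Hence (3) gives $h(\mathbf x\vee\mathbf w_i)\ge h(\mathbf x\vee\mathbf w_{i+1})$ for each $i<N$, and so $h(\mathbf x)\ge h(\mathbf w_N)=0$.

Conversely, take a dual feasible chain through $\mathbf x\wedge\mathbf x'$ and $\mathbf x\vee\mathbf x'$. For its reduced cost, the left side of (3) is zero and the right side is nonnegative.

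Finally, if $g$ is strictly Monge, two incomparable points of a dual feasible basis would give $h(\mathbf x\wedge\mathbf x')+h(\mathbf x\vee\mathbf x')<0$. The basis is thus contained in a maximal chain, and equals it because both are bases. □

## 3 Two Variables with Given Covariance

The next statement contains Theorem 3.1, Corollaries 3.1–3.7 and Table 3.1 of HP. Their bases $B_1,\dots,B_4$ correspond to $(a,b)=(1,0),(0,1),(0,0),(1,1)$. For supports listed in decreasing order, see Remark 4.2.

**Theorem 3.1.** *Let $d=2$, and suppose that the differences of $g$ of order $(1,2)$ have constant sign, as do those of order $(2,1)$. Take $a=1$ if the former are nonnegative and $a=0$ if they are nonpositive. Choose $b$ in the same way from the latter. Then*

$$
B=(\ast,b)\cup(a,\ast)\cup\{(1-a,1-b)\}
$$

*is a dual feasible basis of the minimization problem (1).*

**Proof.** The members of $V$ are the sums $q+u_1(x)+u_2(y)$, where $q$ is a combination of $1,x,y,xy$ and the $u_k$ vanish at $0$ and $1$. Arbitrary values at the four corners determine $q$, and arbitrary values at the other points of the two edges then determine $u_1,u_2$. So $B$ is a basis.

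The function $D_x^2h$ is largest at $y=b$, where it is zero, and $D_y^2h$ is largest at $x=a$, where it is zero. Thus $h$ is separately concave. It vanishes at all four corners, so $h\ge0$. □

## 4 Three Variables with Given Covariances

For a corner $\mathbf c$, let $|\mathbf c|$ be the sum of its coordinates. The difference of order $(1,1,1)$ taken at the corners is

$$
\delta(f)=\sum_{\mathbf c\in\{0,1\}^3}(-1)^{3-|\mathbf c|}f(\mathbf c).
\tag{4}
$$

The main theorem follows. In our normalization, the first and last indices of HP in each direction become the coordinates $0$ and $1$.

**Theorem 4.1** (HP, Theorem 5.1). *Let $d=3$. Suppose that the divided differences of $g$ of orders $(1,2,0)$, $(1,0,2)$, $(0,1,2)$ are nonnegative, and those of orders $(2,1,0)$, $(2,0,1)$, $(0,2,1)$, $(1,1,1)$ are nonpositive. Then*

$$
B=(\ast,0,0)\cup(1,\ast,0)\cup(1,1,\ast)\cup\{(1,0,1),(0,1,0),(0,0,1)\}
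$$

*is a dual feasible basis of the minimization problem (1).*

**Proof.** The set $B$ consists of one edge in each direction and all corners except $(0,1,1)$.

First we show that $B$ is a basis. Moving the affine parts of the $u_k$ in (2) into the polynomial, we see that the members of $V$ are the sums

$$
p=q+u_1(x)+u_2(y)+u_3(z),
$$

where $q$ is a combination of $1,x,y,z,xy,xz,yz$ and the $u_k$ vanish at $0$ and $1$. Any eight corner values belong to a unique polynomial that is affine in each variable, and its coefficient of $xyz$ is (4). Hence arbitrary values at seven corners, together with $\delta(q)=0$, determine exactly one $q$. On the edge in the $k$th direction we have $p=q+u_k$, so arbitrary values at its other points determine exactly one $u_k$. Thus $B$ is a basis.

Secondly we show that $h\ge0$. Recall that $h$ vanishes on $B$ and satisfies the same sign conditions as $g$. Therefore

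$$
\begin{aligned}
(D_x^2h)(y,z)&\le (D_x^2h)(0,0)=0,\\
(D_y^2h)(x,z)&\le (D_y^2h)(1,0)=0,\\
(D_z^2h)(x,y)&\le (D_z^2h)(1,1)=0.
\end{aligned}
\tag{5}
$$

So $h$ is separately concave and attains its minimum at a corner. It is zero at seven corners, and at the eighth (4) gives $h(0,1,1)=-\delta(h)=-\delta(g)\ge0$. □

The proof does not depend on the particular position of the edges. Suppose that, for each ordered pair $k\ne l$, the differences of $g$ of order two in $x_k$ and one in $x_l$ have constant sign. Define the edge $E_k$ in the $k$th direction by setting, for each $l\ne k$,

$$
x_l=\begin{cases}1&\text{if these differences are nonnegative,}\\ 0&\text{if they are nonpositive.}\end{cases}
\tag{6}
$$

Either value may be chosen if they all vanish.

**Theorem 4.2.** *Let $d=3$, let each of these six families of differences have constant sign, and define $E_1,E_2,E_3$ by (6). For any corner $\mathbf c$ on none of these edges,*

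$$
B_{\mathbf c}=E_1\cup E_2\cup E_3\cup\bigl(\{0,1\}^3\setminus\{\mathbf c\}\bigr)
$$

*is a basis. It is dual feasible in the minimization problem (1) if and only if $(-1)^{3-|\mathbf c|}\delta(g)\ge0$. At least one of these bases is dual feasible.*

**Proof.** The first part of the preceding proof applies unchanged. By (6), each second difference of $h$ in $x_k$ is largest on $E_k$, where it vanishes. So $h$ is separately concave, and $h\ge0$ if and only if $h(\mathbf c)\ge0$. By (4), $h(\mathbf c)=(-1)^{3-|\mathbf c|}\delta(g)$.

There are four corners of each parity of $|\mathbf c|$, and an edge contains one of each. Three edges therefore miss a corner of each parity, and one of these two corners has the required sign. □

Theorem 4.2 covers all 64 sign patterns of the six families. For increasing supports HP treat eight of them, listed in Table 4.1. The signs refer to the orders $(2,1,0),(2,0,1)$; $(1,2,0),(0,2,1)$; $(1,0,2),(0,1,2)$. The choice $\mathbf c=001$ in the first row is Theorem 5.2 of HP.

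| Signs | $E_1,E_2,E_3$ | Name in HP | $\mathbf c$ if $\delta(g)\le0$ | $\mathbf c$ if $\delta(g)\ge0$ |
|---|---|---|---|---|
| − −; + −; + + | ${\ast}00,\ 1{\ast}0,\ 11{\ast}$ | $S_1$ | 011, 101 | 001, 010 |
| − −; + +; + − | ${\ast}00,\ 1{\ast}1,\ 10{\ast}$ | $S_2$ | 011, 110 | 010, 001 |
| + −; − −; + + | ${\ast}10,\ 0{\ast}0,\ 11{\ast}$ | $S_3$ | 101, 011 | 001, 100 |
| + +; − −; − + | ${\ast}11,\ 0{\ast}0,\ 01{\ast}$ | $S_4$ | 101, 110 | 100, 001 |
| − +; + +; − − | ${\ast}01,\ 1{\ast}1,\ 00{\ast}$ | $S_5$ | 110, 011 | 010, 100 |
| + +; − +; − − | ${\ast}11,\ 0{\ast}1,\ 00{\ast}$ | $S_6$ | 110, 101 | 100, 010 |
| − −; − −; − − | ${\ast}00,\ 0{\ast}0,\ 00{\ast}$ | $S_1'$ | 011, 101, 110 | 111 |
| + +; + +; + + | ${\ast}11,\ 1{\ast}1,\ 11{\ast}$ | $S_2'$ | 000 | 001, 010, 100 |

Table 4.1. Dual feasible bases $B_{\mathbf c}$ of the minimization problem.

**Remark 4.1.** The assumption $|Z_k|\ge2$, which is implicit in the proof of HP, loses nothing. If exactly one support is a single point, deleting that variable turns Theorem 4.1 into Theorem 3.1 with $(a,b)=(1,0)$. If at least two are, then $B=Z$ and $V$ contains every function.

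**Remark 4.2.** HP also allow a support to be listed in decreasing order. Map its first element to $0$ and its last to $1$ affinely. This preserves $V$ and reverses the sign of exactly those differences that have odd order in that variable. With this rule, and with $-g$ for maximization, Table 4.1 settles every case considered in Tables 5.1–5.8 of HP.

Some entries of those tables need adjustment. The $(1,1,1)$ condition is reversed exactly when an odd number of supports decrease, and the $(1,0,2)$ entry in the seventh column of Table 5.8 should be $\le0$. In Tables 5.7 and 5.8, the basis $\overline{S'}_{21}$ should change places with $\overline{S'}_{22},\overline{S'}_{23},\overline{S'}_{24}$. For example, when $g=xyz$, Table 5.7 proposes $\overline{S'}_{22}$ for maximization. That basis omits the corner $001$, where $h=1>0$, so it is not dual feasible. Theorems 5.1 and 5.2 of HP are unaffected.

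## 5 An Application and an Example

A dual feasible basis gives $g\ge p$ on $Z$. This bounds the unknown entries of $g$ in terms of its entries on the basis. It also gives $\mathrm E\,g\ge\mathrm E\,p$, and by (2) the right side is determined by the marginals and covariances.

**Example 5.1.** On any normalized grid, let

$$
g=2(x^2y+y^2z+z^2x)-(xy^2+yz^2+zx^2).
$$

Its sign pattern is (+ −; − +; + −), which is not in Table 4.1. Rule (6) gives the three disjoint edges $(\ast,1,0)$, $(0,\ast,1)$, $(1,0,\ast)$. Since $\delta(g)=0$, either $000$ or $111$ may be omitted. In both cases

$$
\begin{aligned}
p&=xy+yz+zx-2\bigl[x(1-x)+y(1-y)+z(1-z)\bigr],\\
h&=x(1-x)(2-2y+z)+y(1-y)(2-2z+x)+z(1-z)(2-2x+y).
\end{aligned}
$$

Consequently, every random vector $(X_1,X_2,X_3)$ whose distribution is feasible in (1) satisfies

$$
\mathrm E\,g(X_1,X_2,X_3)\ \ge\ m_{12}+m_{13}+m_{23}-2\sum_{k=1}^3\mathrm E\bigl[X_k(1-X_k)\bigr].
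$$

## 6 Conclusions

Six of the seven sign conditions in the Hou–Prékopa theorem serve to make the reduced cost separately concave, through the three inequalities (5). The seventh is needed only for the single number $\delta(g)$, which determines the reduced cost at the one nonbasic corner. This proves the theorem in full. It also replaces the case tables by rule (6) and a choice of parity, valid whenever each of the six families of differences has constant sign.
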